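# The Ekeland variational principle for nonmonotone systems without a potential, and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Ekeland's principle, the derivative of a superlinear $C^1$ functional that is bounded below has dense range. We prove the same conclusion for coercive quasilinear operators in divergence form that have no potential and satisfy no monotonicity condition. The result covers systems of any order on $W_0^{k,p}(\Omega;\mathbb R^l)$, with $\Omega$ bounded and $1<p<\infty$. The coefficients are Carathéodory functions of standard growth, and the principal part is pointwise coercive. The associated equilibrium problems thus have $\varepsilon$-solutions for every $\varepsilon>0$, although their bifunctions violate the triangle inequality. An example shows that the conclusion can fail without the differential structure. As an application, we obtain approximate solutions of quasi-hemivariational inequalities with a noncompact embedding.

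**Keywords:** Ekeland variational principle; Equilibrium problem; Nonmonotone system; Dense range; Quasi-hemivariational inequality

## 1. Introduction

One of the first uses of the Ekeland variational principle [1] was to solve equations approximately in the absence of compactness. If $T:E\to E^*$ is the derivative of a superlinear functional that is bounded below, then $Tu=f$ can be solved up to an error that is arbitrarily small in the norm of $E^*$. No convexity is needed, but the argument depends entirely on the potential.

Equilibrium problems in the sense of Blum and Oettli [2] allow one to ask the same question without a potential. For $\Phi(u,v)=\langle Tu-f,v-u\rangle$, the estimate $\|Tu-f\|\le\varepsilon$ is equivalent to

$$\Phi(u,v)+\varepsilon\|v-u\|\ge0\quad\text{for all }v\in E.\tag{EP$_\varepsilon$}$$

Bianchi, Kassay and Pini [3] obtained such points for bifunctions satisfying the triangle inequality. Alleche and Rădulescu [4] developed that approach in Banach spaces and proposed to apply it to quasi-hemivariational inequalities. They identified the triangle inequality as the obstacle. For the bifunction above, it reads $\langle Tu-Tv,w-v\rangle\le0$ for all $u,v,w$, so it forces $T$ to be constant. The weaker condition of cyclic antimonotonicity, due to Castellani and Giuli [5], gives $\langle Tu-T0,u\rangle\le0$, and still excludes every coercive operator. Nor can coercivity alone suffice. By the theorem of Lin and Sternfeld [6], a bounded Lipschitz perturbation of the identity of $\ell^2$ can stay at a positive distance from zero.

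For differential operators without a potential, the classical existence theory requires monotonicity in the highest derivatives, as in Leray and Lions [7], or a substitute such as quasimonotonicity [8,9]. Without such a condition, the Galerkin method only provides residuals that tend to zero *weakly*, and this does not give (EP$_\varepsilon$). Convex integration produces exact solutions of nonmonotone elliptic and parabolic problems under structural conditions on the flux and the data; see [10–12] and the recent work of Liao and Yan [13].

In this paper we show that neither a potential nor monotonicity is needed for (EP$_\varepsilon$). The model case is as follows. Let $\Omega\subset\mathbb R^m$ be bounded and open, let $1<p<\infty$, and let $\sigma:\mathbb R^{l\times m}\to\mathbb R^{l\times m}$ be *any* continuous map such that

$$\sigma(\xi)\cdot\xi\ge c_0|\xi|^p-c_1,\qquad|\sigma(\xi)|\le c_1(1+|\xi|^{p-1}),\qquad c_0>0.$$

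Then $u\mapsto-\operatorname{div}\sigma(Du)$ maps $W_0^{1,p}(\Omega;\mathbb R^l)$ onto a norm dense subset of $W^{-1,p'}(\Omega;\mathbb R^l)$. Our main result, Theorem 4.2, also allows higher order, symmetric gradients, measurable coefficients, lower order terms and completely continuous nonlocal terms, under the corresponding growth and coercivity conditions. Like Ekeland's theorem, it gives approximate solutions. Exact solutions follow when the operator has an additional closedness property (Corollary 4.3).

The proof distributes the nonlinearity over a large number of separated scales. A small volume fraction of the nonmonotone law is placed at each scale, and a small remainder is given a monotone law. The resulting problem reduces to finite dimensions and is solved by degree theory. Uniform convexity shows that the solution changes little across most scales, so the pieces can be assembled into a single field with a small error. We borrow localization and plane waves from compensated compactness [14], and successive dilute lamination from the theory of composites [15]. The counting of scales is in the spirit of martingale estimates in uniformly convex spaces [16], and concentrations are removed as in [17,18].

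Section 3 contains an abstract form of the result, together with a counterexample for general subspaces of $L^2$. Section 4 treats differential systems. In Section 5 we return to the quasi-hemivariational inequalities considered in [4].

## 2. Notations and preliminaries

We first recall the result that we extend.

**Theorem 2.1** ([1]). *Let $E$ be a real Banach space and let $\phi\in C^1(E)$ be bounded below, with $\phi(u)/\|u\|\to+\infty$ as $\|u\|\to\infty$. Then $\phi'(E)$ is norm dense in $E^*$.*

Minimization will be replaced by the following consequence of Borsuk's theorem and the homotopy invariance of the Brouwer degree; see [19].

**Theorem 2.2.** *Let $Y,Y'$ be real vector spaces of the same finite dimension, and let $G:[0,1]\times Y\to Y'$ be continuous. If $G(0,\cdot)$ is odd and the zero set of $G$ is bounded, then $G(1,\cdot)$ has a zero.*

Throughout, $\Omega\subset\mathbb R^m$ is nonempty, bounded and open, $1<p<\infty$, and $p'=p/(p-1)$. A map is *completely continuous* if it is sequentially continuous from the weak topology to the norm topology. On a reflexive space, such a map is bounded on bounded sets. A sequence $(g_\nu)$ is *$q$-equi-integrable* if $(|g_\nu|^q)$ is uniformly integrable. We use three standard facts, in which $1<q<\infty$.

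**(F1)** Let $(g_\nu)$ be bounded in $L^q$ and tend to zero in measure. Then it tends to zero weakly in $L^q$, and strongly in $L^s$ for $s<q$. Its product with a $q'$-equi-integrable sequence tends to zero in $L^1$. If it is itself $q$-equi-integrable, it tends to zero in $L^q$.

**(F2)** Every bounded sequence in $L^q$ has a subsequence which is the sum of a $q$-equi-integrable sequence and a sequence tending to zero in measure. This is the subsequence splitting lemma; see [20].

**(F3)** For a bounded linear map from a uniformly convex Banach space onto a Banach space, each point has a unique preimage of least norm. This preimage depends continuously and homogeneously on the point.

For $z=(\xi,\eta)$ and $z'=(\xi',\eta')$ in $\mathbb R^n\times\mathbb R^n$, put

$$Q(z)=\xi\cdot\eta,\qquad[z,z']=\xi\cdot\eta'+\xi'\cdot\eta,\qquad N(z)=|\xi|^p+|\eta|^{p'}.$$

The space $\mathcal Z=L^p(\Omega;\mathbb R^n)\times L^{p'}(\Omega;\mathbb R^n)$ is uniformly convex for the norm $(\|\xi\|_p^2+\|\eta\|_{p'}^2)^{1/2}$. Given a closed subspace $X\subset L^p(\Omega;\mathbb R^n)$ with annihilator $X^\perp\subset L^{p'}(\Omega;\mathbb R^n)$, we write

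$$\mathcal O=X\times X^\perp .$$

Thus $\int_\Omega Q(Z)=0$ for every $Z\in\mathcal O$. In the model case, $\mathcal O$ consists of the pairs formed by a gradient and a divergence-free field.

We call $X$ *admissible* if it has the following properties.

**(A1)** If $\varphi\in C^\infty(\mathbb R^m)$ and $Z_\nu\rightharpoonup0$ in $\mathcal O$, then $\operatorname{dist}(\varphi Z_\nu,\mathcal O)\to0$.

**(A2)** There is a subspace $L\subset\mathbb R^n$ such that $\operatorname{dist}(\chi_\nu(x_1)g,\mathcal O)\to0$ whenever $g\in\mathcal Z$ takes its values in $\Lambda=L\times L^\perp$ and $\chi_\nu\to0$ weakly$^*$ in $L^\infty(\mathbb R)$.

**(A3)** Every bounded sequence in $X$ has a subsequence which differs from a $p$-equi-integrable sequence *in $X$* by a sequence tending to zero in measure.

Note that $Q$ vanishes on $\Lambda$.

A *dyadic partition* consists of the nonempty intersections of $\Omega$ with the dyadic cubes of a given side length, called its mesh. Averaging over its cells is a projection of finite rank and norm one. These projections converge strongly to the identity as the mesh tends to zero, both on $\mathcal Z$ and on Bochner spaces $L^1(\Omega;Y)$.

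## 3. Existence results on admissible subspaces

In this section, $X$ is admissible and the flux may depend on a parameter $v\in\mathcal O$. For each $v$, we are given a Carathéodory function $\tau_v:\Omega\times\mathbb R^n\to\mathbb R^n$ and a nonnegative function $\gamma_v\in L^1(\Omega)$. We assume that, for some $0<\alpha\le\frac12$ and $\Gamma>0$:

**(T1)** $\tau_v(x,\xi)\cdot\xi\ge\alpha\big(|\xi|^p+|\tau_v(x,\xi)|^{p'}\big)-\gamma_v(x)$ for a.e. $x$ and all $\xi$;

**(T2)** $v\mapsto\gamma_v$ is completely continuous into $L^1(\Omega)$, and $\|\gamma_v\|_1\le\Gamma$;

**(T3)** $v\mapsto\tau_v$ is completely continuous into $L^1(\Omega;C(D;\mathbb R^n))$, for every closed ball $D\subset\mathbb R^n$.

By Young's inequality, (T1) implies

$$|\tau_v(x,\xi)|^{p'}\le c\,\big(|\xi|^p+\gamma_v(x)\big).\tag{3.1}$$

**Lemma 3.1.** *Let $(v_\nu)$ and $(v'_\nu)$ converge weakly in $\mathcal O$ to the same limit. Let $(\xi_\nu)$ and $(\xi'_\nu)$ be bounded in $L^p$, with $\xi_\nu-\xi'_\nu\to0$ in measure. Let $\tau_\nu$ be either $\tau_{v_\nu}$ or its average in $x$ over a dyadic partition whose mesh tends to zero. Then*

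$$\tau_\nu(\cdot,\xi_\nu)-\tau_{v'_\nu}(\cdot,\xi'_\nu)\to0\quad\text{in measure}.$$

**Proof.** Let $v$ be the common limit. If the ball $D$ is large, then $\xi_\nu$ and $\xi'_\nu$ take their values in $D$ outside sets of uniformly small measure. By (T3), both $\tau_\nu$ and $\tau_{v'_\nu}$ converge to $\tau_v$ in $L^1(\Omega;C(D;\mathbb R^n))$. The conclusion follows because $\tau_v(x,\cdot)$ is uniformly continuous on $D$ for a.e. $x$. □

The next proposition is the main step. It solves the problem up to an error that is small in measure, with a bound independent of that error.

**Proposition 3.2.** *Let $X$ be admissible and assume (T1)–(T3). There is a constant $C_0$ such that, for every $\kappa\in(0,\frac12)$, some $W=(\xi,\eta)\in\mathcal O$ satisfies*

$$\|W\|\le C_0,\qquad\big|\{x:|\eta(x)-\tau_W(x,\xi(x))|>\kappa\}\big|\le5\kappa|\Omega|.$$

**Proof.** Fix $\kappa$ and let $0<\delta\le\alpha\kappa^2/56$. We write $C_\kappa$ for constants that depend only on $\kappa,\alpha,\Gamma$ and $p$. Let $\varpi$ be the modulus of convexity of $\mathcal Z$, and choose an integer $K$ such that

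$$(K+1)\delta+\frac4{\delta\varpi(\delta)}\le2K\delta.\tag{3.2}$$

Put

$$\mu_0=\kappa,\qquad\mu_1=\dots=\mu_K=\mu=\frac{1-\kappa}K,\qquad m_j=\kappa+(K-j+1)\mu .$$

Thus $m_1=1$ and $m_{K+1}=\kappa$. For $1\le j\le K$, let $\theta_j=\mu/m_j$, so that $1-\theta_j=m_{j+1}/m_j$.

*Step 1: layers and scales.* Given frequencies $\lambda_1,\dots,\lambda_K$ and phases $\omega\in[0,1]^K$, let $t_j(x)$ be the fractional part of $\lambda_jx_1+\omega_j$. Define

$$\chi_j=1_{\{t_j<\theta_j\}},\qquad\pi_j=\prod_{i<j}(1-\chi_i).$$

The sets $A_j=\{\pi_j\chi_j=1\}$, $1\le j\le K$, and $A_0=\{\pi_{K+1}=1\}$ partition $\Omega$. Let $\mathbb E$ denote integration in $\omega$. For each fixed $x$, the numbers $t_j(x)$ are independent and uniformly distributed, so

$$\mathbb E\,1_{A_j}(x)=\mu_j\qquad(0\le j\le K).\tag{3.3}$$

Replace each factor of $\pi_j\chi_j$, viewed as a periodic function of $t_i$, by a smooth nonnegative periodic minorant with nearly the same mean. These minorants are fixed independently of the frequencies. We obtain smooth functions $\varphi_j$ such that

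$$0\le\varphi_j\le1_{A_j},\qquad\mathbb E(1_{A_j}-\varphi_j)(x)\le\delta\mu\qquad(1\le j\le K).\tag{3.4}$$

The function $\varphi_j$ involves only $\lambda_1,\dots,\lambda_j$, and it depends continuously on $\omega$ in the uniform norm.

We shall choose successively finer dyadic partitions, with averaging operators $P_1,\dots,P_{K+1}$. Let $\Lambda_j$ be the space of $\Lambda$-valued step functions on the $j$th partition. For $Z\in\mathcal O$, let $R_jZ$ be the element of least norm in

$$\{Y\in\mathcal O:P_jY=P_jZ\},$$

and put $P_0=R_0=0$. By (F3), $R_j$ is homogeneous and maps the unit ball of $\mathcal O$ into a norm compact set.

Take the first partition of mesh at most $\delta$, and define the continuous seminorm

$$|\zeta|_*=\operatorname{dist}(\zeta,\mathcal O)+\|P_1\zeta\|\qquad(\zeta\in\mathcal Z).$$

We choose $\lambda_1,P_2,\lambda_2,\dots,\lambda_K,P_{K+1}$, in this order, so that for $1\le j\le K$ and all $\omega$,

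$$|\pi_j(\chi_j-\theta_j)g|_*\le\frac\delta K\|g\|\qquad(g\in\Lambda_j),\tag{3.5}$$

$$|\varphi_j\zeta|_*\le\frac\delta K\|\zeta\|\qquad(\zeta\in\mathcal O,\ P_{j+1}\zeta=0),\tag{3.6}$$

$$\|(I-P_{j+1})R_jZ\|\le\delta\|Z\|\qquad(Z\in\mathcal O).\tag{3.7}$$

Let us check that these choices are possible.

- As $\omega$ varies and $g$ runs over the unit ball of $\Lambda_j$, the $\Lambda$-valued functions $\pi_jg$ form a compact subset of $\mathcal Z$. Moreover, $\chi_j-\theta_j\to0$ weakly$^*$ as $\lambda_j\to\infty$, along any sequence of phases. Since $P_1$ has finite rank, (A2) gives (3.5) for large $\lambda_j$.
- Suppose that (3.6) fails for arbitrarily fine partitions. The corresponding unit vectors $\zeta$ tend weakly to zero. Along a subsequence the phases converge, so the functions $\varphi_j$ converge uniformly. This contradicts (A1) and the finite rank of $P_1$.
- Condition (3.7) holds for all sufficiently fine partitions, by the compactness property of $R_j$.

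*Step 2: most scales carry little variation.* For $Z\in\mathcal O$ and $1\le j\le K$, put $Y_j=R_{j+1}Z\in\mathcal O$. We claim that

$$\|Y_j\|\le\|Z\|,\qquad P_{j+1}(Z-Y_j)=0,\qquad\frac1K\sum_{j=1}^K\|Y_j-P_jZ\|\le7\delta\|Z\|.\tag{3.8}$$

The first two assertions follow from the definition. For the third, assume $\|Z\|=1$ and put

$$r_j=\|R_jZ\|,\qquad d_j=\|R_{j+1}Z-R_jZ\|.$$

Both $R_{j+1}Z$ and $\frac12(R_jZ+R_{j+1}Z)$ compete in the definition of $R_jZ$. Hence $r_j\le r_{j+1}\le1$. If $d_j\ge\delta$, then $r_{j+1}\ge\delta/2$, and uniform convexity gives $r_j\le(1-\varpi(\delta))r_{j+1}$. In that case $r_{j+1}-r_j\ge\delta\varpi(\delta)/2$, which can happen for at most $2/(\delta\varpi(\delta))$ indices. Since $d_j\le2$, (3.2) yields $\sum_{j=0}^Kd_j\le2K\delta$.

As $P_jZ=P_jR_jZ$, we have

$$P_jZ-Y_j=P_j(R_jZ-R_{j-1}Z)+(P_j-I)R_{j-1}Z+(R_{j-1}Z-R_{j+1}Z).$$

By (3.7), its norm is at most $2d_{j-1}+d_j+\delta$. Summation proves (3.8).

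Now let $Z=(\xi,\eta)\in\mathcal O$. For every $\xi'\in X$,

$$\int Q(P_jZ)=\int P_j\xi\cdot\eta=\int(P_j\xi-\xi')\cdot\eta .$$

Applying (3.8) to $(\xi,0)$, we obtain

$$\frac1K\sum_{j=1}^K\Big|\int Q(P_jZ)\Big|\le7\delta\|\xi\|_p\|\eta\|_{p'}.\tag{3.9}$$

*Step 3: a finite dimensional problem.* For $e=(e_1,\dots,e_K)\in\Lambda_1\times\dots\times\Lambda_K$, define the $\Lambda$-valued function $e_0=(e_0',e_0'')$ by

$$\sum_{j=0}^K\mu_je_j=0.\tag{3.10}$$

Let $\xi$ be the minimizer over $X$ of $\frac1p\int|\xi+e_0'|^p-\int e_0''\cdot\xi$, and put

$$\eta=|\xi+e_0'|^{p-2}(\xi+e_0')-e_0''.$$

The Euler equation says that $Z=Z(e)=(\xi,\eta)$ belongs to $\mathcal O$. The map $e\mapsto Z(e)$ is odd, and it is continuous by the uniform convexity of $L^p$. Set

$$a_0=Z+e_0,\qquad a_j=P_jZ+e_j\quad(1\le j\le K),$$

and write $a_j=(\xi_j,\eta_j)$. Then $\eta_0=|\xi_0|^{p-2}\xi_0$.

Let $\bar\tau_v$ be the average of $\tau_v$ in $x$ over the first partition. For $t\in[0,1]$, consider the system

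$$\eta_j-t\,\bar\tau_Z(\cdot,\xi_j)-(1-t)|\xi_j|^{p-2}\xi_j=0\qquad(1\le j\le K).\tag{3.11}$$

The $j$th left-hand side is an $\mathbb R^n$-valued step function on the $j$th partition. Since $\dim\Lambda=n$, there are as many equations as unknowns. The left-hand sides are continuous in $(t,e)$ by (T3), and odd in $e$ when $t=0$.

We now bound the solutions. Let $(t,e)$ solve (3.11), and put

$$\mathcal E=\sum_{j=0}^K\mu_j\int N(a_j).$$

By (3.10), $\sum_{j=0}^K\mu_ja_j=MZ$, where $M=\kappa I+\mu\sum_{j=1}^KP_j$. The operator $M$ is multiplication by $m_j$ on the range of $P_j-P_{j-1}$, and by $\kappa$ on the range of $I-P_K$. Therefore

$$M^{-1}=\kappa^{-1}I-\sum_{j=1}^K\big(m_{j+1}^{-1}-m_j^{-1}\big)P_j,$$

which has norm at most $2/\kappa$ on both $L^p$ and $L^{p'}$. Jensen's inequality gives

$$\|\xi\|_p\le\frac2\kappa\mathcal E^{1/p},\qquad\|\eta\|_{p'}\le\frac2\kappa\mathcal E^{1/p'}.\tag{3.12}$$

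Next, $Q(e_j)=0$ for all $j$, $\int Q(Z)=0$, and $\int[P_jZ,e_j]=\int[Z,e_j]$ for $j\ge1$. The mixed terms therefore cancel by (3.10), and

$$\sum_{j=0}^K\mu_j\int Q(a_j)=\mu\sum_{j=1}^K\int Q(P_jZ).\tag{3.13}$$

For fixed $\xi$, the inequality in (T1) is preserved under convex combinations of the pair $(\tau,\gamma)$. It also holds for the flux $|\xi|^{p-2}\xi$ with $\gamma=0$, because $\alpha\le\frac12$. Consequently $Q(a_j)\ge\alpha N(a_j)-P_1\gamma_Z$ for all $j$. Combining this with (3.9), (3.12) and (3.13), we get

$$\alpha\mathcal E\le\Gamma+\frac{28\delta}{\kappa^2}\mathcal E\le\Gamma+\frac\alpha2\mathcal E.$$

Since $e_j=a_j-P_jZ$, it follows that

$$\mathcal E\le\frac{2\Gamma}\alpha,\qquad\|Z\|\le C_\kappa,\qquad\mu\sum_{j=1}^K\|e_j\|\le C_\kappa.\tag{3.14}$$

By Theorem 2.2, system (3.11) has a solution for $t=1$. We fix one. Note that it does not depend on $\omega$.

*Step 4: assembling the field.* With $Y_j$ as in Step 2, define

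$$a=\sum_{j=0}^K1_{A_j}a_j,\qquad\widetilde W=Z+\sum_{j=0}^K1_{A_j}e_j-\sum_{j=1}^K\varphi_j(Z-Y_j).$$

We first show that $\widetilde W$ is close to $\mathcal O$. Put $\bar e_j=-(\mu/m_j)\sum_{1\le i<j}e_i$ for $1\le j\le K+1$. Then

$$\bar e_1=0,\qquad\bar e_{K+1}=e_0,\qquad\bar e_j=\theta_je_j+(1-\theta_j)\bar e_{j+1}.$$

Hence $1_{A_j}e_j+\pi_{j+1}\bar e_{j+1}-\pi_j\bar e_j=\pi_j(\chi_j-\theta_j)(e_j-\bar e_{j+1})$. Summing over $j$ gives

$$\sum_{j=0}^K1_{A_j}e_j=\sum_{j=1}^K\pi_j(\chi_j-\theta_j)(e_j-\bar e_{j+1}).$$

Here $e_j-\bar e_{j+1}\in\Lambda_j$, and $\sum_j\|e_j-\bar e_{j+1}\|\le C_\kappa K$ by (3.14). Using (3.5), (3.6) and (3.8), we obtain, for every $\omega$,

$$|\widetilde W-Z|_*\le C_\kappa\delta.\tag{3.15}$$

We next compare $\widetilde W$ with $a$. They coincide on $A_0$. On $A_j$, $j\ge1$,

$$\widetilde W-a=(Y_j-P_jZ)+(1-\varphi_j)(Z-Y_j).$$

Both $Y_j-P_jZ$ and $Z-Y_j$ have norm at most $2\|Z\|$, and $\int N(\zeta)\le C_\kappa\|\zeta\|$ for fields of that size. By (3.3), (3.4) and (3.8),

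$$\mathbb E\int N(\widetilde W-a)\le C_\kappa\,\mu\sum_{j=1}^K\big(\|Y_j-P_jZ\|+\delta\big)\le C_\kappa\delta.$$

Also $\mathbb E\int N(a)=\mathcal E$ and $\mathbb E|A_0|=\kappa|\Omega|$. Markov's inequality, applied to these three quantities, provides one $\omega$ such that

$$\int N(\widetilde W-a)\le4C_\kappa\delta,\qquad\int N(a)\le\frac{8\Gamma}\alpha,\qquad|A_0|\le4\kappa|\Omega|.\tag{3.16}$$

Let $W$ be the point of $\mathcal O$ nearest to $\widetilde W$.

*Step 5: conclusion.* Keep $\kappa$ fixed and let $\delta$ tend to zero along a sequence. By (3.15) and (3.16), $\|W-a\|\to0$. Thus $\|W\|\le C_0$ for small $\delta$, where $C_0$ depends only on $\Gamma,\alpha$ and $p$.

Moreover, $\|P_1(W-Z)\|\to0$, the fields $Z$ remain bounded, and the mesh of the first partition tends to zero. Along a subsequence, $W$ and $Z$ therefore converge weakly to the same limit.

Write $a=(\xi^a,\eta^a)$ and $W=(\xi^W,\eta^W)$. By (3.11), $\eta^a=\bar\tau_Z(\cdot,\xi^a)$ outside $A_0$. Lemma 3.1 now shows that

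$$1_{\Omega\setminus A_0}\big(\eta^W-\tau_W(\cdot,\xi^W)\big)\to0\quad\text{in measure}.$$

Since $|A_0|\le4\kappa|\Omega|$, any sufficiently late term $W$ has the required properties. □

Property (A3) turns convergence in measure into convergence in norm.

**Theorem 3.3.** *Let $X$ be admissible and assume (T1)–(T3). Then there is a bounded sequence $Z_\nu=(\xi_\nu,\eta_\nu)$ in $\mathcal O$ such that $(\xi_\nu)$ is $p$-equi-integrable and*

$$\|\eta_\nu-\tau_{Z_\nu}(\cdot,\xi_\nu)\|_{p'}\to0.$$

**Proof.** We pass to subsequences without changing notation. Proposition 3.2 gives a weakly convergent sequence $W_\nu=(\xi'_\nu,\eta'_\nu)$ in $\mathcal O$ with $\eta'_\nu-\tau_{W_\nu}(\cdot,\xi'_\nu)\to0$ in measure. By (A3), choose a $p$-equi-integrable sequence $\xi_\nu\in X$ with $\xi_\nu-\xi'_\nu\to0$ in measure.

Put $g_\nu=\tau_{W_\nu}(\cdot,\xi_\nu)$. This sequence is $p'$-equi-integrable by (3.1) and (T2). By Lemma 3.1, $g_\nu-\eta'_\nu\to0$ in measure.

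By duality, $\operatorname{dist}(g_\nu,X^\perp)=\int g_\nu\cdot y_\nu$ for some $y_\nu$ in the unit ball of $X$. Apply (A3) again to obtain a $p$-equi-integrable sequence $\tilde y_\nu\in X$ with $y_\nu-\tilde y_\nu\to0$ in measure. Since $\int\eta'_\nu\cdot\tilde y_\nu=0$, fact (F1) gives

$$\int g_\nu\cdot y_\nu=\int g_\nu\cdot(y_\nu-\tilde y_\nu)+\int(g_\nu-\eta'_\nu)\cdot\tilde y_\nu\to0.$$

Choose $\eta_\nu\in X^\perp$ with $\|\eta_\nu-g_\nu\|_{p'}\to0$, and put $Z_\nu=(\xi_\nu,\eta_\nu)$. Then $Z_\nu-W_\nu\rightharpoonup0$ by (F1). Lemma 3.1 shows that $\tau_{Z_\nu}(\cdot,\xi_\nu)-g_\nu\to0$ in measure. This difference is $p'$-equi-integrable, so it tends to zero in $L^{p'}$. □

The theorem fails for general closed subspaces, even when the flux is a smooth bounded perturbation of the identity. A related failure of approximate measurable equilibria was found for Bayesian games by Simon and Tomkowicz [21].

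**Example 3.4.** Let $\Omega=(0,1)$ and $p=2$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put

$$\tau(a,b)=(a-2e^{2ib},\,b).$$

Choose independent standard Gaussian variables $g_{j,s}$, $j,s\ge1$, which generate the Lebesgue $\sigma$-algebra up to null sets. Let $\mathcal F_j$ be generated by those whose first index is at most $j$, with $\mathcal F_0$ trivial. In the real Hilbert space $H=L^2(\Omega;\mathbb C)$, let $H_j$ consist of the $\mathcal F_j$-measurable functions, and put $H_{-1}=\{0\}$.

Let $U:H\to L^2(\Omega;\mathbb R)$ be a real linear isometry which, for each $j\ge0$, maps $H_j\ominus H_{j-1}$ into the closed span of $(g_{j+1,s})_s$. Take $X=\{(a,Ua):a\in H\}$. Then

$$\int\tau(a,Ua)\cdot(a',Ua')=2\langle a-e^{2iUa},a'\rangle_H ,$$

so $\operatorname{dist}(\tau(a,Ua),X^\perp)=\sqrt2\,\|a-e^{2iUa}\|_2$.

Suppose that $\|a-e^{2iUa}\|_2\le\frac14$, and put $t_j=\operatorname{dist}(a,H_j)$. The variable $Ua$ is the sum of an $\mathcal F_{j+1}$-measurable variable and a centered Gaussian of variance $t_j^2$ that is independent of $\mathcal F_{j+1}$. Hence $\operatorname{dist}(e^{2iUa},H_{j+1})^2=1-e^{-4t_j^2}$, and

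$$t_{j+1}\ge\big(1-e^{-4t_j^2}\big)^{1/2}-\tfrac14 .$$

We have $t_{-1}\ge\frac34$ and $(1-e^{-1})^{1/2}>\frac34$. By induction, $t_j\ge\frac12$ for every $j$, which contradicts the density of $\bigcup_jH_j$. Therefore $\operatorname{dist}(\tau(\xi),X^\perp)>\sqrt2/4$ for all $\xi\in X$.

## 4. Existence results for nonmonotone systems

Let $\mathcal B=\sum_{|\beta|=k}B_\beta\partial^\beta$, where $k\ge1$ and the $B_\beta$ are constant real $n\times l$ matrices. We assume that $\mathcal B$ is *elliptic*, meaning that $\mathcal B(y)=\sum y^\beta B_\beta$ is injective for every $y\in\mathbb R^m\setminus\{0\}$. Examples are the gradient of a vector-valued function, the symmetric gradient, the Laplacian and the full derivative of order $k$.

Let $E=W_0^{k,p}(\Omega;\mathbb R^l)$. By the Calderón–Zygmund and Poincaré inequalities, $\|u\|=\|\mathcal Bu\|_p$ is an equivalent norm on $E$, and we use it from now on. The map $\mathcal Du=(\partial^\beta u)_{|\beta|<k}$ is compact from $E$ into $L^p(\Omega;\mathbb R^d)$, where $d$ is the number of its components.

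**Proposition 4.1.** *The subspace $X=\mathcal BE$ of $L^p(\Omega;\mathbb R^n)$ is admissible.*

**Proof.** (A1) By the Leibniz rule, $u\mapsto\varphi\mathcal Bu-\mathcal B(\varphi u)$ is compact from $E$ into $L^p$. This proves the assertion for the first component. If $\eta_\nu\rightharpoonup0$ in $X^\perp$, the same compactness gives

$$\operatorname{dist}(\varphi\eta_\nu,X^\perp)=\sup_{\|u\|\le1}\int\eta_\nu\cdot\big(\varphi\mathcal Bu-\mathcal B(\varphi u)\big)\to0.$$

(A2) Let $B=\mathcal B(1,0,\dots,0)$, and let $L$ be its range. By density and linearity, it suffices to consider $g=\varphi\,(Bc,\eta)$ with $\varphi\in C_c^\infty(\Omega)$, $c\in\mathbb R^l$ and $\eta\in L^\perp$.

Let $\psi_\nu$ be the $k$-fold primitive of $\chi_\nu$ based at zero. Its derivatives of order less than $k$ tend to zero locally uniformly. Hence

$$\mathcal B\big(\varphi\,\psi_\nu(x_1)c\big)-\varphi\,\chi_\nu(x_1)Bc\to0\quad\text{in }L^p.$$

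Since $B^{\mathsf T}\eta=0$, the fields $\chi_\nu(x_1)\eta$ belong to $X^\perp$. They tend weakly to zero, so (A1) handles the second component.

(A3) This is the decomposition lemma of [17,18], and we recall the argument. After extracting a subsequence and subtracting its weak limit, assume that $\xi_\nu\rightharpoonup0$ in $X$. Regard $\Omega$ as a subset of a large torus, and extend functions by zero.

By Mikhlin's theorem, the left inverse $(\mathcal B(y)^{\mathsf T}\mathcal B(y))^{-1}\mathcal B(y)^{\mathsf T}$, suitably normalized, defines a Fourier multiplier $S$ with $\mathcal BS\mathcal B=\mathcal B$. It is bounded from $L^q$ to $W^{k,q}$ for all $1<q<\infty$.

By (F2), choose a $p$-equi-integrable sequence $(g_\nu)$ with $g_\nu-\xi_\nu\to0$ in measure. Then

$$\mathcal BSg_\nu-\xi_\nu=\mathcal BS(g_\nu-\xi_\nu)\to0\quad\text{in }L^q,\qquad1<q<p.$$

The sequence $(g_\nu)$ is the sum of a uniformly bounded sequence and one that is arbitrarily small in $L^p$. As $\mathcal BS$ is bounded on $L^{2p}$ and on $L^p$, the sequence $(\mathcal BSg_\nu)$ is $p$-equi-integrable.

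Finally, $Sg_\nu\rightharpoonup0$ in $W^{k,p}$. Therefore $\mathcal B(\varphi Sg_\nu)-\varphi\mathcal BSg_\nu\to0$ in $L^p$ for each $\varphi\in C_c^\infty(\Omega)$. If cutoff functions $\varphi_\nu$ increase sufficiently slowly to $1_\Omega$, then $\mathcal B(\varphi_\nu Sg_\nu)$ is the required sequence. □

We now come to the main result. Define $T:E\to E^*$ by

$$\langle Tu,v\rangle=\int_\Omega\sigma(x,\Pi u,\mathcal Bu)\cdot\mathcal Bv\,dx+\int_\Omega b(x,\Pi u,\mathcal Bu)\cdot\mathcal Dv\,dx-\langle Fu,v\rangle .$$

For $\Pi=\mathcal D$ and $F=0$, this is a system of the form considered by Leray and Lions [7], with their monotonicity hypothesis removed.

**Theorem 4.2.** *Let $\mathcal B$ be elliptic, let $c_0,c_1>0$, and let $0\le\gamma\in L^1(\Omega)$. Suppose that:*

1. *$\sigma$ and $b$ are Carathéodory functions on $\Omega\times(\mathbb R^r\times\mathbb R^n)$, with values in $\mathbb R^n$ and $\mathbb R^d$ respectively, and*
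$$|\sigma(x,s,\xi)|^{p'}+|b(x,s,\xi)|^{p'}\le\gamma(x)+c_1(|s|^p+|\xi|^p);$$
2. *$\sigma(x,s,\xi)\cdot\xi\ge c_0|\xi|^p-c_1|s|^p-\gamma(x)$;*
3. *$\Pi:E\to L^p(\Omega;\mathbb R^r)$ and $F:E\to E^*$ are completely continuous;*
4. *$\langle Tu,u\rangle/\|u\|\to+\infty$ as $\|u\|\to\infty$.*

*Then, for every $f\in E^*$, there is a bounded sequence $(u_\nu)$ in $E$ such that $(\mathcal Bu_\nu)$ is $p$-equi-integrable and $\|Tu_\nu-f\|_{E^*}\to0$. In particular, $T(E)$ is norm dense in $E^*$, and (EP$_\varepsilon$) has a solution for every $\varepsilon>0$.*

**Proof.** Replacing $Fu$ by $Fu+f$, we may assume $f=0$. Choose $R\ge1$ such that $\langle Tu,u\rangle\ge\|u\|$ whenever $\|u\|\ge R$. Then choose $M>0$ such that

$$\|\Pi u\|_p+\|\mathcal D^*w-Fu\|_{E^*}\le M\tag{4.1}$$

for all $u\in E$ and $w\in L^{p'}(\Omega;\mathbb R^d)$ satisfying

$$\|u\|\le R,\qquad\|w\|_{p'}\le1+\big(\|\gamma\|_1+c_1\|\Pi u\|_p^p+c_1R^p\big)^{1/p'}.$$

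We treat the lower order term as an additional flux. The subspace

$$X=\mathcal BE\times\{0\}\subset L^p(\Omega;\mathbb R^n\times\mathbb R^d)$$

is admissible by Proposition 4.1, with $L\times\{0\}$ in place of $L$. Its annihilator is $(\mathcal BE)^\perp\times L^{p'}(\Omega;\mathbb R^d)$. An element of $\mathcal O$ thus has the form $v=((\mathcal Bu,0),(\eta,w))$.

Let $H_v\in L^{p'}(\Omega;\mathbb R^n)$ be the field of least norm such that

$$\int H_v\cdot\mathcal Bu'=\langle\mathcal D^*w-Fu,u'\rangle\qquad(u'\in E).$$

Its norm is $\|\mathcal D^*w-Fu\|_{E^*}$. By (F3) and the compactness of $\mathcal D^*$, the map $v\mapsto H_v$ is completely continuous.

Let $\vartheta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,M]$ and to $0$ on $[M+1,\infty)$. Put

$$\vartheta_v=\vartheta\big(\|\Pi u\|_p+\|H_v\|_{p'}\big).$$

Let $\Pi'u$ be the radial retraction of $\Pi u$ onto the ball of radius $M+1$ in $L^p$. Note that $\Pi'u=\Pi u$ whenever $\vartheta_v>0$. For $(\xi,\xi')\in\mathbb R^n\times\mathbb R^d$, define $\tau_v=(\tau_v^1,\tau_v^2)$ by

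$$\begin{aligned}\tau_v^1&=\vartheta_v\big(\sigma(x,\Pi'u(x),\xi)+H_v(x)\big)+(1-\vartheta_v)|\xi|^{p-2}\xi,\\ \tau_v^2&=b(x,\Pi'u(x),\xi)+\lambda|\xi'|^{p-2}\xi'.\end{aligned}$$

Put $g_v=\gamma+|\Pi'u|^p+|\vartheta_vH_v|^{p'}$. If the constant $\lambda$ is large enough, conditions (1) and (2) and Young's inequality give

$$\tau_v\cdot(\xi,\xi')\ge c|(\xi,\xi')|^p-Cg_v,\qquad|\tau_v|^{p'}\le C\big(|(\xi,\xi')|^p+g_v\big),$$

with $c,C>0$ independent of $v$. Hence (T1) and (T2) hold with $\gamma_v$ a fixed multiple of $g_v$. Condition (T3) follows from the complete continuity of $\Pi'$, $H_v$ and $\vartheta_v$, by dominated convergence along subsequences.

Theorem 3.3 gives a bounded sequence $v_\nu=((\mathcal Bu_\nu,0),(\eta_\nu,w_\nu))$, with $(\mathcal Bu_\nu)$ $p$-equi-integrable. The second component of its conclusion is

$$w_\nu-b(\cdot,\Pi'u_\nu,\mathcal Bu_\nu)\to0\quad\text{in }L^{p'}.\tag{4.2}$$

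Define $T_0$ by $\langle T_0u,u'\rangle=\int|\mathcal Bu|^{p-2}\mathcal Bu\cdot\mathcal Bu'$. Since $\eta_\nu\in(\mathcal BE)^\perp$, the first component and (4.2) give

$$\vartheta_{v_\nu}Tu_\nu+(1-\vartheta_{v_\nu})T_0u_\nu\to0\quad\text{in }E^*.\tag{4.3}$$

If $\|u_\nu\|\ge R$, the functional in (4.3) takes a value at least $1$ at $u_\nu/\|u_\nu\|$. So $\|u_\nu\|<R$ for large $\nu$. By (4.2) and condition (1), inequality (4.1) then applies to $(u_\nu,w_\nu)$. Thus $\vartheta_{v_\nu}=1$ for large $\nu$, and (4.3) becomes $Tu_\nu\to0$. □

In critical point theory, Ekeland's principle reduces existence to a condition of Palais–Smale type. The same reduction now holds without a potential.

**Corollary 4.3.** *In addition to the hypotheses of Theorem 4.2, suppose that $Tu=f$ whenever $u_\nu\rightharpoonup u$, the sequence $(\mathcal Bu_\nu)$ is $p$-equi-integrable, and $Tu_\nu\to f$ in norm. Then $T$ is surjective.*

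**Proof.** Take a weakly convergent subsequence of the sequence given by Theorem 4.2. □

## 5. Existence results for quasi-hemivariational inequalities

The problem discussed in [4], which goes back to Naniewicz and Panagiotopoulos [22], involves an embedding $i:E\to L^p(\Omega;\mathbb R^n)$. For a single-valued operator $A$, it asks for $u\in E$ such that

$$\langle Au,v\rangle+h(u)J^0(iu;iv)-\langle Fu,v\rangle\ge0\quad\text{for all }v\in E.\tag{QHVI}$$

Here $J^0$ is Clarke's directional derivative, and $\partial$ will denote his generalized gradient [23]. We take $E$ and $\mathcal B$ as in Section 4, and set

$$i=\mathcal B,\qquad\langle Au,v\rangle=\int_\Omega a(x,\mathcal Bu)\cdot\mathcal Bv\,dx,\qquad J(w)=\int_\Omega j(x,w(x))\,dx.$$

This embedding is not compact. Because of the factor $h(u)$, the problem in general has no potential, even when $A$ has one.

For nonsmooth $j$ we use the enlargement of Goldstein [24],

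$$j_\varepsilon^0(x,\xi;\xi')=\sup_{|y|<\varepsilon}j^0(x,\xi+y;\xi'),$$

which decreases to $j^0(x,\xi;\xi')$ as $\varepsilon\downarrow0$.

**Theorem 5.1.** *Let $c_1>0$, $c_a,c_j\in\mathbb R$ and $0\le\gamma\in L^1(\Omega)$. Suppose that:*

1. *$a$ is a Carathéodory function, $j$ is measurable in $x$ and locally Lipschitz in $\xi$, and $j(\cdot,0)\in L^1(\Omega)$;*
2. *for a.e. $x$, all $\xi$ and all $\zeta\in\partial j(x,\xi)$,*
$$|a(x,\xi)|^{p'}+|\zeta|^{p'}\le\gamma(x)+c_1|\xi|^p,$$
$$a(x,\xi)\cdot\xi\ge c_a|\xi|^p-\gamma(x),\qquad\zeta\cdot\xi\ge c_j|\xi|^p-\gamma(x);$$
3. *$h:E\to[h_0,h_1]\subset[0,\infty)$ is weakly sequentially continuous, and $c_0=\min\{c_a+h_0c_j,\ c_a+h_1c_j\}$ is positive;*
4. *$F:E\to E^*$ is completely continuous, and $\limsup_{\|u\|\to\infty}\langle Fu,u\rangle/\|u\|^p<c_0$.*

*Then, for every $\varepsilon>0$, there is $u\in E$ such that*

$$\langle Au,v\rangle+h(u)\int_\Omega j_\varepsilon^0(x,iu;iv)\,dx-\langle Fu,v\rangle+\varepsilon\|v\|\ge0\quad\text{for all }v\in E.$$

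*If $j(x,\cdot)$ is of class $C^1$ for a.e. $x$, the same conclusion holds with $J^0(iu;iv)$ in place of the integral.*

**Proof.** Let $\rho$ be a smooth probability density with compact support in $\{|y|<\varepsilon\}$, and put

$$g(x,\xi)=\nabla_\xi(\rho*j)(x,\xi)=\int\rho(y)\,\nabla_\xi j(x,\xi-y)\,dy.$$

This is a Carathéodory function. It satisfies

$$|g(x,\xi)|^{p'}\le C(1+\gamma(x)+|\xi|^p),\qquad g(x,\xi)\cdot\xi'\le j_\varepsilon^0(x,\xi;\xi').\tag{5.1}$$

Write $\xi=(\xi-y)+y$ under the integral. Condition (2) and Young's inequality then give, for every $t>0$,

$$g(x,\xi)\cdot\xi\ge(c_j-t)|\xi|^p-C_t(1+\gamma(x)).\tag{5.2}$$

Let $\pi$ be the projection of $\mathbb R$ onto $[h_0,h_1]$. In Theorem 4.2, take $b=0$, let $\Pi u$ be the constant function $h(u)$, and put

$$\sigma(x,s,\xi)=a(x,\xi)+\pi(s)g(x,\xi).$$

The hypotheses of that theorem follow from conditions (2)–(4), from (5.1), and from (5.2) with $t$ small. We obtain $u\in E$ such that

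$$\Big|\langle Au,v\rangle+h(u)\int_\Omega g(x,iu)\cdot iv\,dx-\langle Fu,v\rangle\Big|\le\varepsilon\|v\|\quad\text{for all }v\in E.$$

Since $h(u)\ge0$, the first assertion follows from (5.1).

In the $C^1$ case, take $g=\nabla_\xi j$ without mollifying. Then $J$ is of class $C^1$ on $L^p$, and $J^0(iu;iv)=\int_\Omega g(x,iu)\cdot iv\,dx$. □

## References

[1] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[3] M. Bianchi, G. Kassay, R. Pini, Existence of equilibria via Ekeland's principle, J. Math. Anal. Appl. 305 (2005) 502–512.

[4] B. Alleche, V.D. Rădulescu, The Ekeland variational principle for equilibrium problems revisited and applications, Nonlinear Anal. Real World Appl. 23 (2015) 17–25.

[5] M. Castellani, M. Giuli, Ekeland's principle for cyclically antimonotone equilibrium problems, Nonlinear Anal. Real World Appl. 32 (2016) 213–228.

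[6] P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985) 633–639.

[7] J. Leray, J.-L. Lions, Quelques résultats de Višik sur les problèmes elliptiques non linéaires par les méthodes de Minty–Browder, Bull. Soc. Math. France 93 (1965) 97–107.

[8] K. Zhang, On the Dirichlet problem for a class of quasilinear elliptic systems of partial differential equations in divergence form, in: Partial Differential Equations (Tianjin, 1986), Lecture Notes in Math., vol. 1306, Springer, 1988, pp. 262–277.

[9] N. Hungerbühler, Quasilinear elliptic systems in divergence form with weak monotonicity, New York J. Math. 5 (1999) 83–90.

[10] S. Müller, V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. of Math. 157 (2003) 715–742.

[11] S. Kim, B. Yan, On Lipschitz solutions for some forward-backward parabolic equations, arXiv:1506.05847.

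[12] B. Yan, Convex integration for diffusion equations, arXiv:1804.07624.

[13] M. Liao, B. Yan, Divergence-form equations admitting nowhere $C^1$ Lipschitz weak solutions, arXiv:2602.17012.

[14] L. Tartar, Compensated compactness and applications to partial differential equations, in: Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, vol. IV, Pitman, 1979, pp. 136–212.

[15] G.W. Milton, The Theory of Composites, Cambridge University Press, 2002.

[16] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326–350.

[17] I. Fonseca, S. Müller, P. Pedregal, Analysis of concentration and oscillation effects generated by gradients, SIAM J. Math. Anal. 29 (1998) 736–756.

[18] I. Fonseca, S. Müller, $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures, SIAM J. Math. Anal. 30 (1999) 1355–1390.

[19] K. Deimling, Nonlinear Functional Analysis, Springer, 1985.

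[20] F. Albiac, N.J. Kalton, Topics in Banach Space Theory, Springer, 2006.

[21] R.S. Simon, G. Tomkowicz, A Bayesian game without $\epsilon$-equilibria, Israel J. Math. 227 (2018) 215–231.

[22] Z. Naniewicz, P.D. Panagiotopoulos, Mathematical Theory of Hemivariational Inequalities and Applications, Marcel Dekker, 1995.

[23] F.H. Clarke, Optimization and Nonsmooth Analysis, SIAM, 1990.

[24] A.A. Goldstein, Optimization of Lipschitz continuous functions, Math. Programming 13 (1977) 14–22.
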